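# When does synthetic continued pretraining erase its source?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic continued pretraining teaches a model the consequences of a small, often private, corpus. In the random-graph model of EntiGraph (Yang et al., 2024), a fully trained model knows the transitive closure of the source. Inside the giant strongly connected component, this closure does not reveal which facts were originally stated. We show that these facts remain recoverable long after accuracy has plateaued, because they can be inferred from what the model has *not* yet learned. With $V$ entities and $\tau$ passes over the entity pairs, nearly all of them can be recovered if and only if $\tau=o(\log V)$. In that range, any fixed error is attainable in polynomial time. A positive fraction can be recovered until $\tau=\log V-\log\log V+O(1)$, and this fraction tends to one exponentially fast in the mean degree. Past that point, every list of $V^{2-\gamma}$ guesses misses almost all of them.

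## 1 Introduction

EntiGraph expands a small corpus by prompting a language model to relate its entities to one another. Yang et al. (2024) explain the resulting gains with a graph model. The corpus is a sparse random digraph, each prompt produces a shortest path, and the student memorizes that the first vertex of the path is related to each later one. Their analysis concerns how fast the student approaches the deductive closure.

Proprietary documents are a main intended use of the method, which suggests the inverse question. *Given only the trained model, can one tell which facts were in the source?*

Consider a private record of which firms supply which. The trained model knows statements of the form "$x$ is upstream of $z$", with nothing to mark a direct contract. Within a strongly connected group of firms all such statements are true, so a perfect model reveals no contract. One might expect a nearly perfect model to reveal very few.

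This expectation is false. Suppose that $a$ and $b$ are the only suppliers of $w$. A synthetic document leading from a distant firm $x$ to $w$ must pass through one of them. A model that has missed both $(x,a)$ and $(x,b)$ has therefore also missed $(x,w)$. Such regularities survive even when a vanishing fraction of facts is missing.

Our contributions are the following.

- We give a polynomial-time algorithm, **GapTrace**, that reconstructs source facts from missing facts (§2.2). It achieves any fixed error on models whose accuracy is within a small inverse power of $V$ of its limit.
- We prove that near-complete recovery is possible exactly when the number of passes is $o(\log V)$ (§3.1).
- We determine, to within a bounded number of passes, when partial recovery becomes impossible (§3.2).

### 1.1 Related work

**Synthetic data and its source.** The model we study is due to Yang et al. (2024), who bound its accuracy using Karp (1990). Meeus et al. (2025) show empirically that synthetic text leaks membership information. Li et al. (2026) study how to detect training on rewritten data. We know of no earlier reconstruction theorem, positive or negative, for EntiGraph.

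**Graph reconstruction.** Random graphs can be reconstructed from chosen distance queries (Mathieu and Zhou, 2023; Krivelevich and Zhukovskii, 2024; Bastide, 2024). Closer to our setting, Gripon and Rabbat (2013) observe the unordered vertex sets of individual paths, with guarantees for three-vertex paths. Amin et al. (2014) observe contagions without timestamps. Our observer sees neither distances nor individual paths. For each starting entity it sees one union of shortest paths, which may cover almost everything reachable.

**Techniques.** The empirical closure in GapTrace is an error-tolerant version of the closure operator of formal concept analysis (Ganter and Wille, 1999). We also use Occam's razor (Blumer et al., 1987) and the exchangeability of the truth with a posterior sample (see Zdeborová and Krzakala, 2016). The lower bounds borrow blocking configurations (Mossel and Ross, 2015) and a description-length union bound (Dwork et al., 2015). The main new work is in Lemmas 3 and 4, which describe the joint behavior of breadth-first trees uniformly over small sets of vertices.

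## 2 Our method

### 2.1 Problem setup

**Source and training.** Fix $\lambda>1$. The source $G$ is a digraph on $\{1,\dots,V\}$ that contains each of the $N=V(V-1)$ ordered pairs independently with probability $p=\lambda/V$.

Let $T_x$ be the breadth-first tree from $x$, with out-neighbors scanned in increasing order. Its path $\pi(x,y)$ is the lexicographically first shortest path from $x$ to $y$. Consequently, every subpath of $\pi(x,y)$ is again of the form $\pi(\cdot,\cdot)$.

Draw $t$ pairs independently and uniformly, and call the set of drawn pairs $Q$ the *prompts*. The trained model is
$$M=G\cup\{(x,z): z\ne x \text{ lies on }\pi(x,y)\text{ for some }(x,y)\in Q\}.$$
Write $\tau=t/N$ for the number of passes and $q=e^{-\tau}$. We assume throughout that $\tau$ is bounded below by a positive constant. All results also hold for sampling without replacement, with $q=1-t/N$ and $\tau=\log(1/q)$.

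**Gaps.** Let $R$ be the set of pairs $(x,z)$, $x\ne z$, with $z$ reachable from $x$. It is the transitive closure of $M$, so an observer can compute it. We call the elements of $H=R\setminus M$ *gaps*.

Let $D_x(z)$ consist of $z$ and its descendants in $T_x$. For $(x,z)\in R$,
$$(x,z)\in H\iff (x,z)\notin G\ \text{ and }\ (\{x\}\times D_x(z))\cap Q=\emptyset. \tag{1}$$
In particular, if $(x,z)$ is a gap, then so is $(x,y)$ for every $y\in D_x(z)$. The expected accuracy is within $q$ of its limiting value.

**Evaluation.** Let $\rho<1$ solve $\rho=e^{\lambda(\rho-1)}$, and put $\theta=1-\rho$. The *core* $\mathcal C$ is the largest strongly connected component, taken to be empty in case of a tie. It is determined by $R$.

Our target is the set $E^*$ of source edges inside $\mathcal C$, which has about $\lambda\theta^2V$ elements. An estimator $\widehat E$ is a possibly randomized function of $M$. Its error is
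$$\operatorname{err}(\widehat E)=\frac{\mathbb E\,|\widehat E\,\triangle\,E^*|}{\lambda\theta^2V}.$$
The empty estimator has error $1+o(1)$.

### 2.2 GapTrace

The algorithm has integer parameters $k$ and $J$, and runs in time $V^{k+O(1)}$.

**Step 1: Implications among gaps.** For each $A\subset\mathcal C$ with $1\le|A|\le k$, compute
$$I(A)=\{x:(x,a)\in H\text{ for all }a\in A\},$$
$$\widehat{\operatorname{cl}}(A)=\{y\in\mathcal C:(x,y)\in H\text{ for all but at most }\sqrt V\text{ of the }x\in I(A)\}.$$

**Step 2: Parent selection.** Visit each $w\in\mathcal C$ in turn. Consider the sets $A$ with $w\in\widehat{\operatorname{cl}}(A)\setminus A$ whose members have each been selected fewer than $J$ times. If there are any, select one that minimizes $|\widehat{\operatorname{cl}}(A)|$ and, subject to this, $|A|$. Output the edges $A\times\{w\}$.

The cap $J$ prevents a few atypical vertices from being named as the parents of many others.

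## 3 Theoretical analysis of source recovery

### 3.1 Near-complete recovery

**Theorem 1.**

(a) *For every $\varepsilon>0$ there are $k$, $J$ and $\alpha>0$ such that GapTrace has $\limsup\operatorname{err}\le\varepsilon$ whenever $\tau\le\alpha\log V$.*

(b) *Suppose $\tau\ge\alpha\log V$ for some fixed $\alpha>0$, and let $k>1/\alpha$ be an integer. Then every estimator has $\liminf\operatorname{err}\ge(\lambda e^{-2\lambda})^{k+3}$.*

*Hence the optimal error tends to zero if and only if $\tau=o(\log V)$.*

### 3.2 The erasure threshold

**Definition 1.** Let $\tau_c=\log V-\log\log V$, and let
$$\kappa(\lambda)=(1-\lambda\rho)\,e^{-\lambda\theta\rho}\,\big(e^{-\lambda\theta\rho}-\rho\big).$$

This constant is positive for every $\lambda>1$, and $1-\kappa(\lambda)\sim3\lambda e^{-\lambda}$ as $\lambda\to\infty$. For example, $\kappa(3)\approx0.55$ and $\kappa(10)\approx0.999$.

**Theorem 2.**

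(a) *If $\tau-\tau_c\to-\infty$, some estimator satisfies $|\widehat E\setminus E^*|/V\to0$ and $|\widehat E\cap E^*|/|E^*|\to\kappa(\lambda)$ in probability.*

(b) *If $\tau-\tau_c\to+\infty$ and $\gamma>0$ is fixed, every estimator with $|\widehat E|\le V^{2-\gamma}$ satisfies $|\widehat E\cap E^*|/V\to0$ in probability.*

Complete proofs are in Appendices A–C.

**Sketch of the arguments.** By (1), a subtree of size $j$ produces a gap with probability about $q^j$. When $\tau=o(\log V)$, subtrees of every fixed size are missed from many roots, and GapTrace sees the implications it needs. When $\tau\ge\alpha\log V$, a typical vertex followed by a long unbranched path appears in no gap. It can then be exchanged with its neighbor undetectably.

Near $\tau_c$, almost all gaps are isolated leaves, so a different argument is needed. Once there are many more than $V\log V$ gaps, a posterior sample must have nearly the same breadth-first leaves as $G$. We show that these leaves determine which small sets of vertices cut a given vertex off from the rest of the core. These cuts determine the edges between vertices at which the core branches sufficiently.

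**Qualitative description.** The accuracy plateau contains three regimes.

| Passes $\tau$ | Bound $q$ on the accuracy deficit | Recoverable part of $E^*$ |
|---|---|---|
| $o(\log V)$ | $V^{-o(1)}$ | all but a vanishing fraction |
| $\alpha\log V$, $0<\alpha<1$ | $V^{-\alpha}$ | at least $\kappa(\lambda)$, but with error bounded away from zero |
| $\tau_c+\omega(1)$ | $o(\log V/V)$ | a vanishing fraction |

## 4 Discussion

### 4.1 Limitations

The results concern the memorization model of Yang et al., with exact access to $M$. We make no claim about trained neural networks. The estimator in Theorem 2(a) samples from a posterior and is not known to be efficient. We do not claim that $\kappa(\lambda)$ is optimal.

### 4.2 Future directions

**The intermediate regime.** We have not determined the optimal error at $\tau=\alpha\log V$. Subtrees of size $j$ stop being visible at a typical vertex when $\alpha$ passes $1/j$, which suggests a staircase with jumps at these values.

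**Computation.** For $\alpha>1/2$, two given vertices typically share no root from which both are missed. Recovery is still possible up to $\alpha=1$, but it may be computationally hard.

### 4.3 Conclusion

In the EntiGraph model, a bounded number of passes teaches almost everything that can be deduced, while hiding the source takes about $\log V$ passes. Even if pairs are prompted without repetition, omitting a fraction much larger than $\log V/V$ of them exposes a positive fraction of the source.

## A Preliminaries

We write "whp" for "with probability tending to one". We use two facts about the prompts.

**(P1)** For every set $W$ of pairs, $\mathbb P(W\cap Q=\emptyset)\le q^{|W|}$.

**(P2)** In the *independent model*, each pair is omitted from $Q$ independently with probability $q$. If $\tau\le\log V$, the probability of any event is at most $V^2$ times its probability in the independent model. Indeed, our model arises by conditioning a Poisson (or binomial) number of prompts to equal its mean $t$.

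### A.1 Local structure

Let $B_i(v)$ and $S_i(v)$ be the forward ball and sphere of radius $i$, and let $B_i^-(v)$ and $S_i^-(v)$ be the backward ones. Put $r=\lceil10\log_\lambda\log V\rceil$.

A path that leaves the core never returns. The *fringe* of $v\in\mathcal C$ is the set of vertices reached by paths from $v$ that leave the core at their first step. The backward fringe is defined by reversing edges.

A random vertex set is *negligible* if its expected size is $o(V)$. A random function $m$ on vertices is *tight* if
$$\lim_{K\to\infty}\limsup_{V\to\infty}V^{-1}\,\mathbb E\#\{v:m(v)>K\}=0.$$
The sizes of undirected balls of fixed radius have bounded second moments. Cauchy–Schwarz therefore gives two *composition rules* for tight $m$ and $m'$:

- The maximum of $m'$ within undirected distance $m(v)$ of $v$ is tight.
- The vertices $v$ within undirected distance $m(v)$ of a negligible set form a negligible set.

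We use two standard results. First, $|\mathcal C|/V\to\theta^2$ in probability (Karp, 1990). Second, $G$ converges locally in probability to the tree in which each vertex has independent Poisson$(\lambda)$ numbers of new in- and out-neighbors (see van der Hofstad, 2024).

For fixed $i$, all but negligibly many core vertices have both $S_i$ and $S_i^-$ nonempty. The limiting density of this property decreases to $\theta^2$ as $i\to\infty$. Hence local convergence also holds with core membership as a mark. In the limit, a vertex is marked when its forward and backward trees are both infinite.

**Lemma 1.** *The vertices whose undirected $r^2$-ball is not a tree form a negligible set. The following quantities are tight, in $G$ and in its reversal, with (ii)–(iv) set to zero outside $\mathcal C$:*

(i) $\sup_i\lambda^{-i}|B_i(v)|$;

(ii) $\max_{i\le r}\lambda^i/|S_i(v)|$;

(iii) *the size of the fringe of $v$;*

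(iv) *the maximal length of a core walk from $v$ whose later vertices all have core out-degree one, and likewise for core in-degree one.*

*Proof.* Counting paths that end in a cycle bounds the probability of a non-tree ball by $(2\lambda)^{O(r^2)}/V=o(1)$.

Part (i) follows from the maximal inequality for the supermartingale $\lambda^{-i}|S_i(v)|$.

For (ii), couple $B_r(v)$ with a Poisson$(\lambda)$ branching process $(Z_i)$, with failure probability $o(1)$. The probability that $v\in\mathcal C$ and the process dies out is $o(1)$. On survival, $\inf_i\lambda^{-i}Z_i>0$ almost surely, by the Kesten–Stigum theorem.

For (iii) and (iv), it suffices to prove finiteness in the limit tree. An unmarked out-neighbor of a marked vertex has a finite forward tree, which gives (iii). In (iv), each inner vertex of the walk has no further out-neighbor with an infinite forward tree (respectively, no further in-neighbor with an infinite backward tree). This has probability $e^{-\lambda\theta}=\rho$. The expected number of such walks of length $i$ is at most $\lambda^i\rho^{i-1}$, which tends to zero because $\lambda\rho<1$. ∎

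**Good vertices.** Lemmas 3 and 4 have parameters $k$ and $\eta$. Their proofs use finitely many bounds from Lemma 1, each imposed at all vertices within a previously fixed distance of a given vertex. We call that vertex *good* if these bounds hold and its $r^2$-ball is a tree.

By the composition rules, choosing the constants in the order they appear makes the expected number of other vertices at most $\eta V$ for large $V$. In those proofs, "bounded", $O(\cdot)$ and $\Omega(\cdot)$ refer to constants depending only on $\lambda,k,\eta$.

### A.2 Prescribing distances

A *cell* is a sequence of sets
$$X_i=S_{i+\varphi_0}(v_0)\setminus\bigcup_{j=1}^mB_{i+\varphi_j}(v_j),\qquad i\ge r,$$
with centers $v_j$ and integer offsets $\varphi_j$. It is *$K$-admissible* if:

- $m\le K$ and all $|\varphi_j|\le K$;
- all centers lie in $\mathcal C$ and satisfy $|B_i(v_j)|\le K\lambda^i$ for all $i$;
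- $|X_r|\ge\lambda^r/K$.

A set *samples* a family of sets if it lies in their union and meets each of them.

**Lemma 2.** *For each $K$ there are $\delta>0$ and $n=n(V)\ge 2r$ such that whp the following holds for all $K$-admissible cells $X^0,\dots,X^\ell$ with $1\le\ell\le K$.*

(a) *At least $\delta V$ vertices $z\notin\mathcal C$ have a single out-neighbor $w$, where the in-neighbors of $z$ sample $X^0_n$ and the in-neighbors of $w$ other than $z$ sample $X_n^1,\dots,X_n^\ell$.*

(b) *At least $\delta V$ vertices outside $\mathcal C$ have in-neighbors that sample $X_n^1,\dots,X_n^\ell$.*

*Proof.* Split the vertices into fixed halves $\mathcal V_1,\mathcal V_2$. We first show that every admissible cell has $|X_n\cap\mathcal V_1|\ge\delta_0V$, for a constant $\delta_0>0$.

Put $U_i=\bigcup_{j=0}^mB_{i+\varphi_j}(v_j)$. Admissibility gives $|U_i|\le K'\lambda^i$, where $K'=(K+1)K\lambda^K$. Let $n$ be the largest integer with $K'\lambda^n\le cV$, for a small constant $c=c(\lambda)$.

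Reveal the out-edges of $U_{i-1}$. This determines $U_i$ and $X_i\subset U_i\setminus U_{i-1}$. A vertex outside $U_i$ belongs to $X_{i+1}$ if it receives exactly one edge from $U_i\setminus U_{i-1}$ and that edge comes from $X_i$. So, if $|U_i|\le K'\lambda^i$, then $|X_{i+1}|$ dominates a binomial variable with mean at least
$$\lambda|X_i|\big(1-(\lambda+1)K'\lambda^i/V\big).$$

If also $|X_i|\ge\lambda^i/(2K)$, Chernoff's bound shows that a relative shortfall of $\log^{-2}V$ has probability $\exp(-\Omega(\log^6V))$. The relative losses over $r\le i<n$ sum to less than $1/2$ when $c$ is small, so the bound $|X_i|\ge\lambda^i/(2K)$ persists. Restricting the last step to $\mathcal V_1$ costs a constant factor. A union bound over the $O(V^{K+1})$ cells proves the claim.

For (a), reveal the out-edges of $\mathcal V_2$. Call an edge $z\to w$ in $\mathcal V_2$ a *probe* if $z$ has no other out-edge, $w$ has no out-edge, and no other edge from $\mathcal V_2$ enters $z$ or $w$. Probes are disjoint and lie on no directed cycle. By a second moment count, whp there are $\Omega(V)$ of them.

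Now reveal all edges except those from $\mathcal V_1$ into probes. The unrevealed edges are independent and affect no distance between vertices outside probes. Thus the sets $X_n^j\cap\mathcal V_1$ are determined for all cells centered outside probes.

If these sets have size at least $\delta_0V$, Harris's inequality shows that each probe independently satisfies (a) with probability at least
$$(1-p)^{2V}(1-e^{-\lambda\delta_0})^{K+1}.$$
Chernoff's bound and a union bound over polynomially many families of cells prove (a).

The proof of (b) is the same. The probes are now the vertices of $\mathcal V_2$ with no out-edge and no in-edge from $\mathcal V_2$. ∎

## B Proof of Theorem 1

For $A\subset\mathcal C$, form $\operatorname{cl}(A)$ by starting from $A$ and repeatedly adding any core vertex whose core in-neighbors are all present. Write $D_x(A)=\bigcup_{a\in A}D_x(a)$.

**Lemma 3.** *Given $k,\eta$, there are $s,\delta>0$ such that whp every nonempty set $A$ of at most $k$ good core vertices satisfies the following, with $F=\operatorname{cl}(A)$.*

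(i) *We have $F\subset\bigcup_{a\in A}B_s(a)$. Moreover, $F\subset D_x(A)$ for all but at most $s$ of the vertices $x$ that reach $\mathcal C$.*

(ii) *At least $\delta V$ vertices $x\notin\mathcal C$ reach $\mathcal C$, have no edge into $A$, and satisfy $D_x(A)\cap\mathcal C\subset F$ and $|D_x(A)|\le s$.*

*Proof.* The vertices within undirected distance $3r$ of $A$ induce a forest $\mathcal F$, since each component lies in the $r^2$-ball of a member of $A$.

*The closure is bounded.* By Lemma 1(iv), choose $h$ so that every $h$-step core walk from a good vertex enters at least $k$ vertices of core in-degree at least two.

Every backward core walk from $f\in F$ stays in $F$ until it reaches $A$. Let the *height* of $f$ be the greatest number of steps this takes. For $f\notin A$, the height is one more than the largest height of a core in-neighbor. So if some height is at least $h$, then some $f$ has height exactly $h$.

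The stopped walks from this $f$ lie in $\mathcal F$. They form a tree with at least $k$ branching points, and hence at least $k+1$ leaves. These leaves all lie in $A$, which is impossible. Therefore $F\subset\bigcup_aB_h(a)$.

Suppose $x$ reaches $\mathcal C$ and lies neither in $F$ nor in the backward fringe of a vertex of $F$. Then the parent in $T_x$ of each $f\in F$ is a core vertex. Induction on height gives $F\subset D_x(A)$, proving (i).

*Routes that avoid $F$.* Let $\partial$ be the set of core out-neighbors of $F$ outside $F$. It is nonempty, and $|F\cup\partial|\le K_1$ for a constant $K_1$.

Every core vertex outside $F$ has a core in-neighbor outside $F$. From $y\in\partial$, follow a backward core walk avoiding $F$ until it has passed $K_1$ vertices of core in-degree at least two. By the reversal of Lemma 1(iv), this takes at most a constant number $K_2$ of steps.

Take an unused core in-edge at each of these vertices, together with the last edge of the walk. These edges cut off $K_1+1$ disjoint subtrees of $\mathcal F$, and one of the subtrees contains no vertex of $F$. Let $g_y$ be the tail of its edge. The path from $g_y$ to $y$ avoids $F$ and has some length $\ell_y\le K_2$. For $u\in S_j^-(g_y)$ with $j\le r$, and for $f\in F$, the forest property gives
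$$d(u,y)=j+\ell_y,\qquad d(u,f)\ge\min\{2r,\ j+d(g_y,f)\}. \tag{2}$$

*Offsets.* Consider the following constraints on $\varphi:F\cup\partial\to\mathbb Z$, for $f\in F$ and $y\in\partial$:
$$\varphi(y)-\varphi(f)\le0\ \text{ if }f\to y,\qquad \varphi(f)-\varphi(y)\le d(g_y,f)-\ell_y\ \text{ if }d(g_y,f)\le r. \tag{3}$$

They are feasible. Since $\mathcal F$ is a forest, it carries a function that is unchanged along edges leaving $F$ and increases by one along all other edges. This function increases by exactly $\ell_y$ from $g_y$ to $y$. It increases by at most $d(g_y,f)$ from $g_y$ to $f$ when $d(g_y,f)\le r$.

Thus (3) is a feasible system of difference constraints, with at most $K_1$ unknowns and right sides at least $-K_2$. Its shortest-path solution takes values in $[-K_1K_2,0]$. Fix this solution $\varphi$.

*Many roots.* In the reversed graph, define the cells
$$X_i^y=S^-_{i+\varphi(y)}(y)\setminus\bigcup_{f\in F}B^-_{i+\varphi(f)-1}(f),\qquad y\in\partial.$$
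By (2) and (3), $X_r^y$ contains $S^-_{r+\varphi(y)-\ell_y}(g_y)$. This set has size $\Omega(\lambda^r)$ by Lemma 1(ii), so the cells are $K$-admissible for a constant $K$.

Lemma 2(b) gives $\delta V$ vertices $x\notin\mathcal C$ whose out-neighbors sample the sets $X_n^y$. For each such $x$,
$$d(x,y)\le n+\varphi(y)+1\quad(y\in\partial),\qquad d(x,f)\ge n+\varphi(f)+1\quad(f\in F).$$
In particular, $x$ reaches $\mathcal C$ and has no edge into $A$. If $f\to y$, then (3) gives $d(x,f)\ge d(x,y)$, so $f$ is not the parent of $y$ in $T_x$. Hence $D_x(A)$ lies in the union of $F$ and its fringes. This proves (ii). ∎

**Proof of Theorem 1(a).** Given $k,\eta$, take $s$ from Lemma 3 and set $\alpha=1/(4s)$. We claim that whp $\widehat{\operatorname{cl}}(A)=\operatorname{cl}(A)$ for all sets $A$ covered by that lemma.

The inclusion $\supset$ follows from Lemma 3(i) and (1). For the other inclusion, let $y\in\mathcal C\setminus\operatorname{cl}(A)$, and let $x$ be as in Lemma 3(ii). If $(x,y)$ is prompted and no pair of $\{x\}\times D_x(A)$ is, then $x\in I(A)$ and $(x,y)\notin H$.

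In the independent model, these events are independent over $x$. Each has probability at least $q^s(1-q)=\Omega(V^{-1/4})$. So more than $\sqrt V$ of them occur, except with probability $\exp(-\Omega(V^{3/4}))$. A union bound and (P2) prove the claim.

Let $P$ be the set of core in-neighbors of $w$. Suppose that $|P|\le k$ and that its members are good and below the cap when $w$ is visited. Then $P$ is a candidate. Suppose also that the selected set $A$ consists of good vertices. We show that $A=P$.

Since $w\in\operatorname{cl}(A)\setminus A$, we have $P\subset\operatorname{cl}(A)$. Minimality then gives $\operatorname{cl}(A)=\operatorname{cl}(P)$. If some $u\in P$ were outside $A$, its core in-neighbors would lie in $\operatorname{cl}(P)$. There would then be a walk of length between $1$ and $s+1$ from some $u'\in P$ to $u$. This would give two short walks of different lengths from $u'$ to $w$, which is impossible in a tree. Hence $P\subset A$, and minimality of $|A|$ gives $A=P$.

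It remains to count the other $w$. Those with $|P|>k$ contribute at most $2|P|$ errors each. Their expected total is at most $\varepsilon_kV$, where $\varepsilon_k\to0$ as $k\to\infty$.

Every remaining $w$ contributes at most $2k$ errors. At most $kV/J$ vertices reach the cap, and on average at most $\eta V$ are not good. By Cauchy–Schwarz, these vertices have on average $O_\lambda(V\sqrt{k/J+\eta})$ out-neighbors. Finally, on average at most $J\eta V$ selected sets contain a vertex that is not good.

The failure of the whp events contributes $o(V)$, since the number of errors is at most $kV+|G|$. Choosing $k$ large, then $J$ large, then $\eta$ small completes the proof. ∎

**Proof of Theorem 1(b).** Call a tuple $\mathbf v=(v_1,\dots,v_{k+3})$ a *thread* if it is a path in $\mathcal C$ whose vertices all have in- and out-degree one in $G$. By local convergence, the expected number of threads is
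$$(1+o(1))\,\theta^2\lambda^{k+4}e^{-2\lambda(k+3)}\,V.$$

Let $\mathcal Q$ be the event that all pairs within $\mathbf v$ are prompted, and that every $x$ outside $\mathbf v$ has a prompt $(x,v_i)$ with $i\ge4$. It is independent of $G$. By (P1), its probability is at least $1-(k+3)^2q-Vq^k=1-o(1)$.

Suppose $\mathbf v$ is a thread, and form $\widetilde G$ by exchanging the labels $v_2$ and $v_3$. Two distinct shortest paths with the same ends never first differ at $v_2$ or $v_3$, because the predecessors of these vertices have out-degree one. So the exchange does not affect tie-breaking.

On $\mathcal Q$, the graphs $G$ and $\widetilde G$ produce the same model, for the following reasons.

- Both models contain all pairs within $\mathbf v$ and all reachable pairs ending at $v_2$ or $v_3$. This covers the source edges on which the graphs differ.
- For a prompt $(x,y)$ with $\{x,y\}\ne\{v_2,v_3\}$, the two paths visit the same vertices outside $\{v_2,v_3\}$.
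- For a prompt with $\{x,y\}=\{v_2,v_3\}$, every other vertex visited is also visited by the prompt $(x,v_1)$.

Let $\widetilde{\mathbf v}$ be the exchanged tuple. Since relabeling preserves the law of $G$,
$$\mathbb P\big(\mathbf v\text{ is a thread},\,(v_2,v_3)\notin\widehat E\big)+\mathbb P\big(\widetilde{\mathbf v}\text{ is a thread},\,(v_2,v_3)\in\widehat E\big)\ge\mathbb P(\mathcal Q)\,\mathbb P(\mathbf v\text{ is a thread}).$$
The first event gives a missed edge and the second a false edge. In either case, the graph and the pair determine the thread. Summing over $\mathbf v$ proves the bound. ∎

## C Proof of Theorem 2

### C.1 Leaves determine cuts

Let $L_x$ be the set of non-root leaves of $T_x$, and put
$$\Phi(A,x)=\Big|\bigcap_{a\in A}L_a\setminus L_x\Big|.$$

A core vertex is a *branch vertex* if it has at least two core out-neighbors. Let $b(v)$ be the first branch vertex on the core walk from $v$, so $b(v)=v$ for a branch vertex. The *successors* of a branch vertex are the vertices $b(v)$, for its core out-neighbors $v$.

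Fix $k\ge1$. Write $A\vdash x$ if every chain of successors $b(x)=y_0,y_1,\dots,y_k$ meets $b(A)$.

**Lemma 4.** *Given $k,\eta$, there are $s,\delta>0$ such that whp the following holds for every good core vertex $x$ and every nonempty set $A$ of at most $k$ good core vertices. If $A\vdash x$, then $\Phi(A,x)\le s$. Otherwise, $\Phi(A,x)\ge\delta V$.*

*Proof.* By Lemma 1(iv), we may assume that the chains above correspond to walks of bounded length.

For good $v$, all paths from $v$ to $w$ pass through $b(v)$ before $w$, except for boundedly many $w$. By the subpath property, $T_v$ and $T_{b(v)}$ give the same parent to all other vertices. Thus $|L_v\triangle L_{b(v)}|=O(1)$. We may therefore assume that $x$ and the members of $A$ are branch vertices.

Suppose $A\vdash x$. Since fringes are bounded, every path from $x$ longer than some constant meets $A$. If $z$ is farther than this from $x$ and has a child $w$ in $T_x$, then $\pi(x,w)$ passes through some $a\in A$ before $z$. Its final segment is $\pi(a,w)$, so $z\notin L_a$. Hence $\Phi(A,x)=O(1)$.

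Suppose instead that a chain $y_0,\dots,y_k$ avoids $A$. For each $1\le i\le k$, choose a successor of $y_{i-1}$ other than $y_i$. Together with $y_k$, these vertices root $k+1$ disjoint subtrees of the tree $B_{2r}(x)$. One of them, rooted at $g$, contains no member of $A$. The path from $x$ to $g$ also avoids $A$.

Put $\varphi_a=0$ for $a\in A\cap B_r(x)$, and $\varphi_a=-\Delta$ for the other $a\in A$, where $\Delta$ is a large constant. Define
$$X_i^0=S_{i-1}(x)\setminus\bigcup_{a\in A}B_{i-1+\varphi_a}(a),\qquad X_i^a=S_{i+\varphi_a}(a)\setminus B_i(x).$$
Each of these cells has size $\Omega(\lambda^r)$ at $i=r$:

- The vertex $g$ has $\Omega(\lambda^r)$ descendants in $S_{r-1}(x)$. The balls centered in $A\cap B_r(x)$ contain none of them. The other balls contain $O(\lambda^{r-\Delta})$ vertices in total. Taking $\Delta$ large handles $X^0$.
- If $a\in B_r(x)$, then $X_r^a=S_r(a)$, because $a\ne x$ and $B_{2r}(x)$ is a tree.
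- If $a\notin B_r(x)$, take two core out-neighbors $c,c'$ of $a$. If both $B_r(c)$ and $B_r(c')$ met $B_r(x)$, there would be an undirected cycle through $a$ of length at most $4r+2$. So $X_r^a$ contains $S_{r-\Delta-1}(c)$ or $S_{r-\Delta-1}(c')$.

The cells are therefore admissible. Let $z\to w$ be one of the $\delta V$ edges given by Lemma 2(a).

We have $d(x,z)=n$, while all other in-neighbors of $w$ are farther from $x$. So $z$ is the parent of $w$ in $T_x$, and $z\notin L_x$.

For $a\in A$, we have $n+\varphi_a<d(a,z)<\infty$, while another in-neighbor of $w$ is at distance $n+\varphi_a$ from $a$. Since $w$ is the only out-neighbor of $z$, it follows that $z\in L_a$. Hence $\Phi(A,x)\ge\delta V$. ∎

### C.2 Gaps determine leaves

Sample $G'$ from the conditional law of $G$ given $M$, independently of $(G,Q)$ given $M$. Then $(G,G')$ is exchangeable, and the two graphs have the same $R$ and the same core. Primes denote objects defined from $G'$.

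**Lemma 5.** *If $\tau\le\log V$, then whp $\sum_x|L_x\triangle L_x'|=O(V\log V/q)$.*

*Proof.* Call a graph $\Gamma$ with closure $R$ *consistent* if, whenever $(x,z)$ is a gap and $y$ is a child of $z$ in the breadth-first tree $T_x^\Gamma$, the pair $(x,y)$ is also a gap. By (1), $G$ is consistent. Since $(G',M)$ has the law of $(G,M)$, so is $G'$.

Fix $G$ and $\Gamma$. Let $m$ count the pairs $(x,z)\notin G$ such that $z\in L_x$ but $z$ has a child in $T_x^\Gamma$. Choose such a child $y$ for each pair. If $(x,z)$ is not prompted and $(x,y)$ is, then $\Gamma$ is inconsistent.

For fixed $x$, different $z$ give different $y$. So each of the $m$ sets $\{(x,z),(x,y)\}$ meets at most two others, and at least $m/3$ of them are pairwise disjoint. In the independent model, $\Gamma$ is therefore consistent with probability at most $e^{-mq(1-q)/3}$.

There are at most $V^{4\lambda V}$ graphs with at most $2\lambda V$ edges. By a union bound and (P2), whp every consistent one has
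$$m\le\frac{15\lambda V\log V}{q(1-q)}.$$
Whp both $G$ and $G'$ have at most $2\lambda V$ edges. This bounds $\sum_x|L_x\setminus L_x'|$, and exchangeability bounds $\sum_x|L_x'\setminus L_x|$. ∎

**Proof of Theorem 2(a).** Call a core vertex $u$ *solitary* if $b^{-1}(u)=\{u\}$. Equivalently, $u$ and all its core in-neighbors are branch vertices. The estimator outputs the core edges of $G'$ whose ends are both solitary in $G'$.

*The number of edges output.* In the limit tree, an edge $(u,v)$ has two solitary ends exactly when four independent events occur.

1. The vertex $u$ has another out-neighbor with an infinite forward tree. This has probability $\theta$.
2. The vertex $v$ has at least two such out-neighbors. This has probability $\theta(1-\lambda\rho)$.
3. Every in-neighbor of $v$, other than $u$, with an infinite backward tree has a second out-neighbor with an infinite forward tree. This has probability $e^{-\lambda\theta\rho}$.
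4. The same holds for the in-neighbors of $u$, and at least one of them has an infinite backward tree. This has probability $e^{-\lambda\theta\rho}-\rho$.

The product is $\theta^2\kappa(\lambda)$, so $|\widehat E|/|E^*|\to\kappa(\lambda)$. By exchangeability, it remains to show that, in expectation, only $o(V)$ edges of $G$ with solitary ends are absent from $G'$.

*The cuts agree.* The hypothesis says that $qV/\log V\to\infty$. By Lemma 5, $|L_x\triangle L_x'|=o(V)$ uniformly outside a negligible set. Fix $k$, apply Lemma 4 to both graphs, and let $\eta\to0$ slowly. Whp,
$$A\vdash x\iff A\vdash'x \tag{4}$$
for all core $x$ and $A$ that avoid a negligible set, with $1\le|A|\le k$.

Enlarge that set by the vertices whose $r^2$-ball is not a tree in one of the graphs, or from which some $k$-step chain in one of the graphs uses more than $r$ edges. Call the remaining vertices *clean*. For clean $x$, the chains from $b(x)$ form a tree that branches at its root. So, in either graph,
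$$\{a\}\vdash x\iff b(a)=b(x). \tag{5}$$

*The edges agree.* Let $(u,v)\in E^*$ have solitary ends in $G$, and let $A$ be the set of core out-neighbors of $u$ in $G'$. Discard the edges with $|A|>k$. Their expected number is at most $\varepsilon_kV$, where $\varepsilon_k\to0$. By the composition rules, after discarding a further $o(V)$ edges in expectation we may assume that $u,v,b'(u),b'(v)$ and all members of $A$ are clean.

We have $\{b'(u)\}\vdash'u$. By (4) and (5), $b(b'(u))=u$. Since $u$ is solitary, $b'(u)=u$. Likewise $b'(v)=v$. Thus both vertices are branch vertices of $G'$.

It follows that $A\vdash'u$, and hence $A\vdash u$. Since $u$ is solitary and $u\notin A$, we have $u\notin b(A)$. Since $v$ is a successor of $u$ in $G$, every chain from $v$ must then meet $b(A)$. So $A\vdash v$, and (4) gives $A\vdash'v$.

In $G'$, let $\mathcal T$ be the union of the core walks from $u$ to its successors $b'(A)$. Suppose $v\notin b'(A)$. Then $v\notin\mathcal T$, because $v\ne u$ and the inner vertices of these walks are not branch vertices. But $A\vdash'v$ implies that two different out-edges of $v$ begin paths of length at most $r$ into $\mathcal T$. This creates a cycle in the $r^2$-ball of $v$, a contradiction.

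Hence $v=b'(a)$ for some $a\in A$. By (4) and (5), $b(a)=v$. Since $v$ is solitary, $a=v$, and so $(u,v)\in G'$. Letting $k\to\infty$ completes the proof. ∎

### C.3 Erasure

**Proof of Theorem 2(b).** By conditioning on its randomness, we may take the estimator to be a deterministic function $f$, defined on all sets of pairs, with $|f|\le V^{2-\gamma}$. Fix $\varepsilon>0$.

Call $G$ *typical* if $|G|\le2\lambda V$, $|\mathcal C|\ge\theta^2V/2$, and at most $\varepsilon V/2$ edges touch a vertex of total degree above $K$. For a sufficiently large constant $K\ge2\varepsilon/\theta^2$, this holds whp.

For a fixed set $W$ of pairs, let $\mathcal A_W$ be the event that $G$ is typical and $|f(R\setminus W)\cap E^*|\ge\varepsilon V$. This event depends only on $G$. Gaps are unprompted, so (P1) gives $\mathbb P(H=W\mid G)\le q^{|W|}$. Therefore
$$\mathbb P\big(G\text{ typical},\ |f(M)\cap E^*|\ge\varepsilon V\big)\le\sum_Wq^{|W|}\,\mathbb P(\mathcal A_W)\le e^{qN}\max_W\mathbb P(\mathcal A_W). \tag{6}$$

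Let $\sigma$ be a uniform permutation of $\mathcal C$, fixing all other vertices. The graph $\sigma G$ has the same law as $G$ and the same closure $R$. It is typical exactly when $G$ is. Fix a typical $G$, which also fixes the list $f(R\setminus W)$.

If $\sigma$ maps at least $\varepsilon V$ edges of $E^*$ into the list, then it maps some matching of $j=\lfloor\varepsilon V/(4K)\rfloor$ edges into the list. There are at most $2^{2\lambda V}$ matchings in $E^*$. Since $|\mathcal C|-2j\ge\theta^2V/4$, revealing $\sigma$ one matching edge at a time gives
$$\mathbb P(\mathcal A_W)\le2^{2\lambda V}\left(\frac{V^{2-\gamma}}{(\theta^2V/4)^2}\right)^j=\exp\Big(-\Big(\frac{\gamma\varepsilon}{4K}-o(1)\Big)V\log V\Big).$$
The hypothesis says that $qN=o(V\log V)$. Hence the right side of (6) tends to zero. ∎
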